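# Muon Beyond a Single Momentum Coefficient: Optimal Rates under Row-Block Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon orthogonalizes a momentum matrix whose rows are all averaged over the same time window. Is this optimal when the rows have different curvature? The Muse stationarity bound depends on the quadratic mean of the row curvatures, and the best known Muon bounds imply the arithmetic mean. We obtain the power mean of order $1/2$ by changing only the momentum. For a matrix with $p$ rows, this improves the leading sample complexity by a factor of order up to $p^{3/2}$ over Muse and up to $p$ over the best known bounds. We then learn the row windows online, without knowing the row groups, their curvatures, or their noise levels. The guarantees cover every fixed representation, with exact polar or Newton–Schulz updates. For wide matrices with weak coupling, the native rate is minimax optimal for every curvature profile. We also prove that a single momentum coefficient cannot improve on the arithmetic mean, whether it is constant or follows the Muse schedule.

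## 1 Introduction

Muon (Jordan et al., 2024) is widely used to train the matrix parameters of language models. Its theory now includes rates under spectral-norm smoothness (Shen et al., 2026), finite-step Newton–Schulz (NS) guarantees (Kim & Oh, 2026; Peng et al., 2026), and lower bounds (Hübler et al., 2026; Zhang & Lin, 2026; Tao et al., 2026). The Muse paper (Muse, 2026) proves stationarity for every fixed matrix representation of the momentum (its Theorem 3.3). It then refines this result for objectives whose row $i$ has curvature bound $\ell_i$ (its Proposition 3.4). To compare these results, write

$$\bar L_\theta=\Big(\frac1p\sum_{i=1}^p\ell_i^\theta\Big)^{1/\theta}.$$

With initial gap $\Delta$, variance $\sigma^2$, and uncoupled rows, the leading bounds on the gradient's nuclear norm after $K$ steps have the form

$$\sqrt p\,\big(\bar L_\theta\,\Delta\sigma^2/K\big)^{1/4}.\tag{1}$$

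At best, and with an extra logarithm, Muse obtains $\theta=2$ for Muon and $\theta=\infty$ for normalized SGD with momentum (nSGDM). The spectral-smoothness bound of Shen et al. (2026) already implies $\theta=1$. Over the full spectral-smoothness class, Tao et al. (2026) prove matching upper and lower bounds for Muon. This leaves our question: **what is the best possible dependence on row curvature, and can a spectral update attain it?**

We show that the answer is $\theta=1/2$. The gradient of a sharp row changes quickly and needs a short averaging window. A flat row can use a long window and remove more noise. Giving each row group its own window, while keeping one step size and the usual spectral map, is enough. Our contributions are as follows:

- **Improved stationarity for every representation.** Row-wise momentum attains the exponent $1/2$ with no logarithm (Theorem 3.2). Online regression attains the same leading term with only the scalar step size tuned, and also adapts to unequal row noise (Theorem 3.3).

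- **Matching lower bounds.** No randomized first-order method improves the native rate (Theorem 3.4). With a single momentum coefficient, $\theta=1$ is tight for every representation (Theorem 3.5).

- **An exact curvature constant.** The representation enters through a maximum-weight matching. Ordered reshaping to a comparable short side preserves this constant up to a numerical factor, whereas shuffling raises it to the order of the maximum curvature (Proposition 3.1).

Appendix A describes related methods and credits the proof techniques.

## 2 A Row-Wise Momentum Framework for Muon

We minimize $f:\mathbb R^{p\times q}\to\mathbb R$, where $p\le q$. The Frobenius, spectral, and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_2$, and $\|\cdot\|_*$. The rows are partitioned into nonempty groups $I_1,\dots,I_k$, and $X_I$ denotes the rows of $X$ indexed by $I$. We write $G_t=\nabla f(W_t)$, $\widehat G_t$ for its stochastic estimate, and $\mathcal F_{t-1}$ for the history before $\widehat G_t$ is drawn.

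As in Muse, a representation $T$ rearranges the entries into a $p_T\times q_T$ matrix with $p_T\le q_T$. **Native** is the identity, and **Vector** has $p_T=1$ and gives nSGDM. An **ordered** representation keeps the row-major order. All our methods use

$$W_{t+1}=W_t-\eta D_T(M_t),\qquad D_T(M)=T^{-1}\big(\Phi(T(M))\big).\tag{2}$$

Here $\Phi$ is the exact polar map or the $J$-step NS map $\mathcal N_J$, $J\ge1$, and $\Phi(0)=0$. The map $\mathcal N_J$ divides its input by its Frobenius norm and then applies $\phi(s)=3.4445s-4.7750s^3+2.0315s^5$ to each singular value $J$ times.

### 2.1 Prescribed Row-Wise Momentum

> **Algorithm 1.** Given $r_1,\dots,r_k\in(0,1]$, set $M_0=0$. For $t=1,\dots,K$:
> 1. Set $(M_t)_{I_j}=(1-r_j)(M_{t-1})_{I_j}+r_j(\widehat G_t)_{I_j}$ for every $j$.
> 2. Apply (2).

Equal $r_j$ give the original Muse algorithm. Unequal $r_j$ need no additional buffer.

### 2.2 Learned Row-Wise Momentum

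When the curvatures are unknown, we keep several moving averages and regress each gradient row on them. The regression is the forecaster of Vovk (2001) and Azoury & Warmuth (2001).

> **Algorithm 2.** Fix any $\tau>0$. Let $N=1+\lceil\log_2K\rceil$ and $\rho_n=2^{1-n}$ for $1\le n\le N$. Initialize every buffer $M_0^{(n)}$ to the same average of $K$ stochastic gradients at $W_1$. For $t=1,\dots,K$:
> 1. For each row $i$, let $X_t\in\mathbb R^{q\times N}$ have row $i$ of $M_{t-1}^{(n)}$ as its $n$th column. Let $y_s\in\mathbb R^q$ be row $i$ of $\widehat G_s$. Set row $i$ of $M_t$ to
> $$X_tA_t^{-1}\sum_{s<t}X_s^\top y_s,\qquad A_t=\tau^2I+\sum_{s\le t}X_s^\top X_s.$$
> 2. Draw $\widehat G_t$ and set $M_t^{(n)}=(1-\rho_n)M_{t-1}^{(n)}+\rho_n\widehat G_t$ for every $n$.
> 3. Apply (2).

This method uses $2K$ oracle calls, $N$ buffers, and one $N\times N$ linear system per row and step.

## 3 Representation Geometry and Optimal Stationarity

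We first identify the curvature that a representation exposes to its update. We then bound

$$\mathcal G_K=\frac1K\sum_{t=1}^K\mathbb E\|T(G_t)\|_*,$$

which dominates the Muse criterion $\min_{t\le K}\mathbb E\|T(G_t)\|_*$. Section 3.3 gives the lower bounds.

### 3.1 Row-Block Curvature Seen through a Representation

**Assumption 3.1.** *For some $\Delta,\sigma>0$, we have $\mathbb Ef(W_1)-\inf f\le\Delta$ and $\mathbb E\|G_1\|_F^2<\infty$. At each oracle call, the noise has conditional mean zero and conditional expected squared Frobenius norm at most $\sigma^2$.*

**Assumption 3.2.** *The function $f$ is differentiable. There are $L_j,\varepsilon\ge0$, with $L_{\max}=\max_jL_j>0$, such that every increment $\nabla f(W+U)-\nabla f(W)$ can be written as $V+E$ with*

$$\|V_{I_j}\|_F\le L_j\|U_{I_j}\|_F\quad\text{for all }j,\qquad\|E\|_F\le\varepsilon\|U\|_F.$$

Our upper bounds use Assumption 3.2 only along update segments. There it follows, by integrating the Hessian, from Assumption 3.4 of Muse, which bounds the diagonal blocks by $L_j$ and the remainder by $\varepsilon$. One group with $\varepsilon=0$ is ordinary smoothness, the setting of Theorem 3.3 of Muse. We put $\ell_i=L_j$ for $i\in I_j$.

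A *matching* is a set of $p_T$ entries lying in distinct rows and distinct columns of $T(W)$. Let $j(e)$ be the group of entry $e$. For $w\in[0,\infty)^k$ and $\theta>0$, define

$$\mu_T(w)=\max_{\text{matchings }\mathcal M}\frac1{p_T}\sum_{e\in\mathcal M}w_{j(e)},\qquad\Lambda_\theta=\mu_T\big((L_j^\theta)_j\big)^{1/\theta},\qquad\lambda_\theta=\Lambda_\theta+\varepsilon.$$

The power-mean inequality gives $\lambda_{1/2}\le\lambda_1$.

**Proposition 3.1.** *Every representation satisfies $\bar L_\theta\le\Lambda_\theta\le L_{\max}$. Native attains the lower value and Vector the upper value. Every ordered representation satisfies $\Lambda_\theta\le(1+2p/p_T)^{1/\theta}\bar L_\theta$. A uniformly random entry shuffle at the native shape satisfies $\mathbb E\Lambda_\theta^\theta\ge L_{\max}^\theta/4$.*

See Appendix B for the proof.

### 3.2 Stationarity under Row-Wise Momentum

For exact polar, set $(c,B)=(1,1)$. For $\mathcal N_J$, set $B=5/4$ and

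$$c=\begin{cases}4\cdot3^J/(p_T+6\cdot3^J),&p_T\le6\cdot3^J,\\ \sqrt{2\cdot3^{J-1}/p_T},&p_T>6\cdot3^J.\end{cases}\tag{3}$$

This $c$ is never smaller than the Muse constant. Moreover, $B/c\le15/4$ whenever $p_T\le6\cdot3^J$, which for five steps means $p_T\le1458$. We parametrize the step size by $\nu=\eta B\sqrt{p_T}$.

**Theorem 3.2.** *Suppose Assumptions 3.1 and 3.2 hold. Fix $T$, $K\ge1$, and $\theta\in\{1/2,1\}$. Set*

$$r=\min\Big\{1,\sqrt{\frac{\lambda_\theta\Delta}{\sigma^2K}}\Big\},\qquad\nu=\sqrt{\frac{\Delta}{K(7\lambda_\theta/r+\lambda_1/2)}}.$$

*For $\theta=1$, take $r_j=r$. For $\theta=1/2$, take $r_j=\min\{1,\,r\max\{1,\sqrt{L_j/\lambda_{1/2}}\}\}$. Then Algorithm 1 satisfies*

$$\mathcal G_K\le\frac{B\sqrt{p_T}}c\left[9\Big(\frac{\lambda_\theta\Delta\sigma^2}K\Big)^{1/4}+6\sqrt{\frac{\lambda_1\Delta}K}+\frac{2\sigma\,\mathbb E\|G_1\|_F}{\sqrt{\lambda_\theta\Delta K}}\right].$$

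See Appendix C for the proof.

**Remark 3.1.** *The case $\theta=1$ concerns the unchanged Muse algorithm and carries the known Muon rate over to each representation. The new rate is the case $\theta=1/2$.*

Our main result attains this rate without being given the groups or their curvatures.

**Theorem 3.3.** *Suppose Assumptions 3.1 and 3.2 hold, $W_1$ is deterministic, and $K\ge2$. Put*

$$\Gamma=\|G_1\|_F+K\nu(L_{\max}+\varepsilon),\qquad H=1+N\ln\Big(1+\frac{K(\Gamma^2+\sigma^2)}{\tau^2}\Big),\qquad\zeta=\sqrt{\frac{\tau^2+\sigma^2H}K}.$$

*(a) For every $T$ and every $\nu>0$, Algorithm 2 satisfies*

$$\mathcal G_K\le\frac{B\sqrt{p_T}}c\left[\frac\Delta{\nu K}+10(\nu\lambda_{1/2}\sigma^2)^{1/3}+9\sqrt p\,\zeta+\frac{20pH\Gamma}K\right].\tag{4}$$

*In particular, $\nu=(\Delta/K)^{3/4}(\lambda_{1/2}\sigma^2)^{-1/4}$ gives*

$$\mathcal G_K\le\frac{B\sqrt{p_T}}c\left[11\Big(\frac{\lambda_{1/2}\Delta\sigma^2}K\Big)^{1/4}+O\Big(\frac{\ln K}{\sqrt K}\Big)\right].\tag{5}$$

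*(b) Take Native, singleton groups with $\ell_i>0$, and $\varepsilon=0$. Suppose row $i$ has conditional noise variance at most $\sigma_i^2>0$, and let $Q=\sum_i(\ell_i\sigma_i^2)^{1/3}$. With $\eta=B^{-1}(\Delta/(QK))^{3/4}$, the same algorithm satisfies*

$$\mathcal G_K\le\frac Bc\left[7\Big(\frac{Q^3\Delta}K\Big)^{1/4}+O\Big(\frac{\ln K}{\sqrt K}\Big)\right].\tag{6}$$

*The implied constants do not depend on $K$, $q$, $T$, or $J$.*

See Appendix D for the proof.

**Remark 3.2.** *For diagonal row covariance, the Muon bound of Tao et al. (2026) has $(\sum_i\ell_i)(\sum_i\sigma_i)^2$ in place of $Q^3$. By Hölder's inequality, $Q^3$ is strictly smaller unless $\ell_i\propto\sigma_i$. The ratio is unbounded even for two rows: take $(\ell_1,\ell_2)=(1,s)$, $(\sigma_1,\sigma_2)=(s,1)$, and $s\to0$.*

### 3.3 Lower Bounds for All Methods and for a Single Coefficient

**Theorem 3.4.** *There is a numerical constant $c_*>0$ with the following property. Fix $p$, the groups, and positive $L_j,\Delta,\sigma$. Let $K$ be sufficiently large, and then let $q$ be sufficiently large. For every randomized algorithm that makes $K$ oracle calls and returns $\widehat W$, some instance satisfying Assumptions 3.1 and 3.2 with $W_1=0$ and $\varepsilon=0$ has*

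$$\mathbb E\|\nabla f(\widehat W)\|_*\ge c_*\sqrt p\,\big(\bar L_{1/2}\Delta\sigma^2/K\big)^{1/4}.$$

*If positive row variance bounds $\sigma_i^2$ are prescribed instead, the lower bound is $c_*(Q^3\Delta/K)^{1/4}$.*

See Appendix E for the proof. We next show that tuning the original algorithm does not close the gap.

**Theorem 3.5.** *Fix any $T$, any groups, and positive $L_j,\Delta,\sigma$, and let $L_{\min}=\min_jL_j$. Run exact-polar Muse with $M_0=0$, $M_t=(1-r_t)M_{t-1}+r_t\widehat G_t$, and steps $\eta_t$. Suppose that either*

1. *$\eta_t=\eta>0$ and $r_t=r\in(0,1]$, both allowed to depend on $K$, and $K\ge L_{\max}\sigma^2/(\Delta L_{\min}^2)$; or*
2. *$\eta_t=\eta t^{-3/4}$ and $r_t=\alpha t^{-1/2}$ for fixed $\eta>0$ and $\alpha\in(0,1]$, as in Muse, and $K$ is sufficiently large.*

*Then some $C^2$ instance satisfying Assumptions 3.1 and 3.2 with $\varepsilon=0$, possibly with random $W_1$, has*

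$$\min_{t\le K}\mathbb E\|T(G_t)\|_*\ge\frac{\sqrt{p_T}}{40}\Big(\frac{\Lambda_1\Delta\sigma^2}K\Big)^{1/4}.$$

*For nSGDM, the same statement also holds in the native nuclear norm, with $p$ in place of $p_T$ and $L'=\max_m m\ell_{(m)}/p$ in place of $\Lambda_1$. Here $\ell_{(1)}\ge\dots\ge\ell_{(p)}$ are the sorted row curvatures.*

See Appendix F for the proof. Together, these theorems give the following conclusion.

**Claim 1.** For wide matrices with $\varepsilon\le\bar L_{1/2}$, the minimax leading rate is (1) with $\theta=1/2$. Native Muon with learned row-wise momentum attains it up to a numerical constant, using exact polar or any NS depth with $6\cdot3^J\ge p$. With a single constant coefficient, the optimally tuned exact-polar rate is (1) with $\theta=1$.

## 4 Sample Complexity on a Controlled Row-Block Profile

We first put the earlier bounds on the scale (1). Proposition 3.4 of Muse gives $2(1+\ln K)\sqrt{pRC}/K^{1/4}$. When $\Delta$ equals the initial gap, its constants satisfy

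$$R\ge\Delta+2\alpha^2\sigma^2\ge2\alpha\sigma\sqrt{2\Delta},\qquad C\ge2(\lambda^2+1)/\alpha\ge2\sqrt\lambda/\alpha.$$

Here $\lambda=\bar L_2+\varepsilon$ for Native and $\lambda=L_{\max}+\varepsilon$ for nSGDM. That bound is therefore at least $(1+\ln K)\sqrt p(\lambda\Delta\sigma^2/K)^{1/4}$ for every $\alpha$.

Assumption 3.2 also gives $\|\nabla f(W+U)-\nabla f(W)\|_*\le L_*\|U\|_2$ with $L_*=p(\bar L_1+\varepsilon)$. The leading term $(pL_*\Delta\sigma^2/K)^{1/4}$ of Shen et al. (2026) thus corresponds to $\theta=1$.

Now take the profile from the Muse experiments: one row has curvature $L$ and the others have $L/\rho$. For $\rho\ge p^2$ and $\varepsilon\le L/p^2$,

$$\bar L_2\asymp L/\sqrt p,\qquad\bar L_1\asymp L'\asymp L/p,\qquad\bar L_{1/2}\asymp L/p^2.$$

**Table 1: Oracle calls to reach native nuclear norm $\delta$, as $\delta\to0$.** Entries are multiples of $L\Delta\sigma^2/\delta^4$, up to numerical constants.

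| Method | Result | Upper bound | Lower bound |
|---|---|---|---|
| nSGDM | Muse; Theorem 3.5 | $p^2$ at best, times logarithms | $p$ |
| Native Muon | Muse | $p^{3/2}$ at best, times logarithms | |
| Native Muon | Shen et al.; Theorem 3.5 | $p$ | $p$ |
| **Algorithms 1 and 2, Native** | Theorems 3.2–3.4 | $\mathbf 1$ | $\mathbf 1$ |

## 5 Discussion

A representation limits the update energy on sharp coordinates through a matching constraint. Row-wise momentum turns this constraint into the optimal dependence on row curvature. The required windows can be learned from gradient prediction errors alone.

The results have several limits. The improvement concerns the leading stochastic term, and it uses a known horizon and one tuned step size. Minimax optimality is proved for the native nuclear norm, large $q$, and weak coupling. Other representations are measured in their own nuclear norms, as in Muse. At fixed $J$, the factor $B/c$ grows without bound once $p_T>6\cdot3^J$. We have not tested the algorithms in training.

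# Appendix

## A More Related Work

► **Muon upper bounds.** The representation framework, the row-block model, and the scalar estimate for $\phi$ come from Muse (2026). The split of momentum error into noise and drift follows Cutkosky & Mehta (2020) and Shen et al. (2026). We apply it group by group, in a weighted norm controlled by matchings.

► **Lower bounds.** Hübler et al. (2026), Zhang & Lin (2026), and Tao et al. (2026) take the worst case over all objectives with a given spectral smoothness constant. We fix the entire curvature profile, so our upper bounds do not conflict with their results. Theorem 3.4 embeds the instances of Arjevani et al. (2023) in disjoint rows and columns, as Hübler et al. do, but with unequal budgets. In Theorem 3.5, the reduction from polar to sign updates is also used by Parshakova et al. (2026) and Tao et al. Skewed noise is a known obstruction to sign methods (Karimireddy et al., 2019). Tao et al. use rotating gradients that cancel in the momentum buffer. Our oscillating instance is one-dimensional, so it respects every row partition.

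► **Momentum with several time scales.** Multiple buffers appear in Lucas et al. (2019) and Pagliardini et al. (2025). Schaul et al. (2013) adapt averaging windows by coordinate, and Zhu et al. (2026) condition momentum time scales on curvature. Baby et al. (2021) use online learning to denoise drifting signals. Our contribution is the optimal rate that these ideas yield inside a spectral update, under a second-moment noise assumption alone.

## B Matching Geometry and Proof of Proposition 3.1

**Lemma B.1.** *For $w\ge0$ in the first inequality and $w>0$ in the second,*

$$\sum_jw_j\|X_{I_j}\|_F^2\le p_T\mu_T(w)\|T(X)\|_2^2,\qquad\|T(X)\|_*^2\le p_T\mu_T(w)\sum_j\frac{\|X_{I_j}\|_F^2}{w_j}.$$

*Proof.* Suppose $\|T(X)\|_2\le1$. The squared entries of $T(X)$ have row and column sums at most one. By integrality of the bipartite matching polytope, they form a convex combination of indicators of partial matchings. Each partial matching extends to a matching, because $p_T\le q_T$. This proves the first inequality.

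For $\|T(U)\|_2\le1$, Cauchy–Schwarz gives

$$\langle X,U\rangle^2\le\Big(\sum_jw_j\|U_{I_j}\|_F^2\Big)\Big(\sum_j\|X_{I_j}\|_F^2/w_j\Big).$$

Apply the first inequality and maximize over $U$. □

*Proof of Proposition 3.1.* A uniformly random matching contains each entry with probability $1/q_T$. Averaging gives $\Lambda_\theta\ge\bar L_\theta$, and $\Lambda_\theta\le L_{\max}$ is immediate. A Native matching contains one entry of each row, while a Vector matching is any single entry. This gives the two equalities.

In an ordered representation, each native row meets at most $q/q_T+2=p_T/p+2$ represented rows. It contributes at most that many entries to a matching, so $\Lambda_\theta^\theta\le(1+2p/p_T)\bar L_\theta^\theta$.

For the shuffle, the case $p=1$ is trivial. Otherwise list $m=\lceil p/2\rceil$ entries of a sharpest row. Two given entries land in a common row or column with probability $(p+q-2)/(pq-1)\le2/p$. Keep each entry that conflicts with no earlier listed entry. The kept entries form a partial matching of expected size at least $\sum_{i=0}^{m-1}(1-2i/p)\ge p/4$. □

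## C Proof of Theorem 3.2

The proof combines a descent inequality, valid for any gradient estimate, with a weighted bound on the momentum error.

### C.1 Alignment and descent

**Lemma C.1.** *Both spectral maps satisfy $\|\Phi(A)\|_2\le B$ and $\langle A,\Phi(A)\rangle\ge c\|A\|_*$.*

*Proof.* For exact polar, and for $A=0$, this is immediate. For NS, we use

$$\min\{3s,2/3\}\le\phi(s)\le5/4\qquad(0\le s\le5/4),$$

from Appendices E.1–E.2 of Muse. To check it, note that $\phi(s)\ge3s$ on $[0,2/9]$. The only positive critical points are $0.554\ldots$ and $1.050\ldots$, with values $1.202\ldots$ and $0.681\ldots$, and $\phi(5/4)=1.179\ldots$.

Induction gives $\min\{3^Js,2/3\}\le\phi^{\circ J}(s)\le5/4$ on $[0,1]$, which proves the spectral bound. Let $s_1,\dots,s_{p_T}$ be the singular values of $A/\|A\|_F$, and put $Z=\sum_is_i\phi^{\circ J}(s_i)$. Then $Z\ge\frac23\sum_is_i^2=\frac23$. For $0<u\le2/3$,

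$$s\min\{3^Js,2/3\}\ge us-\frac{u^2}{4\cdot3^J}.$$

Summing and using $Z\ge2/3$ gives

$$u\sum_is_i\le Z\Big(1+\frac{3p_Tu^2}{8\cdot3^J}\Big).$$

The choice $u=\min\{2/3,\sqrt{8\cdot3^{J-1}/p_T}\}$ yields (3). □

**Lemma C.2.** *For any sequence $M_t$, the update (2) satisfies*

$$\mathcal G_K\le\frac{B\sqrt{p_T}}c\Big[\frac\Delta{\nu K}+\frac{\nu\lambda_1}2\Big]+\frac{2B}{cK}\sum_{t=1}^K\mathbb E\|T(M_t-G_t)\|_*.$$

*Proof.* Let $U=-\eta D_T(M_t)$, so $\|T(U)\|_2\le\eta B$ and $\|U\|_F\le\nu$. Integrating Assumption 3.2 and applying Lemma B.1 gives

$$f(W_{t+1})-f(W_t)-\langle G_t,U\rangle\le\tfrac12\Big(\sum_jL_j\|U_{I_j}\|_F^2+\varepsilon\|U\|_F^2\Big)\le\tfrac12\lambda_1\nu^2.$$

Lemma C.1, norm duality, and $c\le B$ give

$$\langle G_t,D_T(M_t)\rangle\ge c\|T(G_t)\|_*-2B\|T(M_t-G_t)\|_*.$$

Sum over $t$, take expectations, and divide by $c\eta K$. □

### C.2 Weighted momentum tracking

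Set $\Xi_t=\widehat G_t-G_t$ and $C_t=G_t-G_{t-1}$, with $G_0=G_1$. For a random sequence $Y$, a row set $I$, and positive group weights $w$, define

$$[Y]_I^2=\frac1K\sum_{t=1}^K\mathbb E\|(Y_t)_I\|_F^2,\qquad[Y]_w^2=\sum_j\frac{[Y]_{I_j}^2}{w_j}.$$

The next two lemmas hold along any adapted trajectory of the form (2), whether or not the moving average under study drives the update.

**Lemma C.3.** *On a row set $I$, let $\overline M_t=(1-\rho)\overline M_{t-1}+\rho\widehat G_t$ with $\rho\in(0,1]$. On these rows,*

$$\overline M_t-G_t=(1-\rho)^t(\overline M_0-G_1)+R_t,\qquad R_0=0,\qquad[R]_I\le\sqrt\rho\,[\Xi]_I+\frac{1-\rho}\rho[C]_I.$$

*Proof.* Unrolling gives $R_t=\sum_{s\le t}(1-\rho)^{t-s}(\rho\Xi_s-(1-\rho)C_s)$. The noise terms are orthogonal in $L^2$, and $\sum_{m\ge0}\rho^2(1-\rho)^{2m}\le\rho$. This bounds the noise part. The drift part is a combination of time shifts of $C$ with total weight at most $(1-\rho)/\rho$, so Minkowski's inequality bounds it. □

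**Lemma C.4.** *Let $\theta\in\{1/2,1\}$, $w_j=\max\{1,(L_j/\lambda_\theta)^\theta\}$, and $v_j=w_j^{1/\theta-1}$. Every sequence $Y$ satisfies*

$$\frac1K\sum_{t=1}^K\mathbb E\|T(Y_t)\|_*\le\sqrt{2p_T}\,[Y]_w.\tag{7}$$

*Suppose group $j$ uses a rate $r_j\in(0,1]$ with $r_j\le rv_j$ and $(1-r_j)/r_j\le b/(rv_j)$. Then the remainders in Lemma C.3 satisfy*

$$[R]_w\le\sigma\sqrt r+(1+\sqrt2)\,b\,\nu\lambda_\theta/r.\tag{8}$$

*Proof.* We have $\mu_T(w)\le1+(\Lambda_\theta/\lambda_\theta)^\theta\le2$. Lemma B.1 and Jensen's inequality give (7).

Since $1\le v_j\le w_j$, the noise satisfies $\sum_jr_j[\Xi]_{I_j}^2/w_j\le r\sigma^2$. For $t\ge2$, write $C_t=V+E$ as in Assumption 3.2, with $U=W_t-W_{t-1}$. Since $L_j\le\lambda_\theta w_jv_j$, Lemma B.1 gives

$$\Big(\sum_j\frac{\|(C_t)_{I_j}\|_F^2}{w_jv_j^2}\Big)^{1/2}\le\lambda_\theta\Big(\sum_jw_j\|U_{I_j}\|_F^2\Big)^{1/2}+\varepsilon\nu\le(\sqrt2+1)\nu\lambda_\theta.$$

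Also $C_1=0$. Lemma C.3 and Minkowski's inequality now give (8). □

### C.3 The stationarity bound

*Proof of Theorem 3.2.* In both cases $r_j=\min\{1,rv_j\}\ge r$, so Lemma C.4 applies with $b=1$. The initialization term in Lemma C.3 has represented nuclear norm at most $\sqrt{p_T}(1-r)^t\|G_1\|_F$. Since $2\sqrt2\le3$ and $2\sqrt2(1+\sqrt2)\le7$, Lemma C.2 gives

$$\frac{c\,\mathcal G_K}{B\sqrt{p_T}}\le\frac\Delta{\nu K}+\nu\Big(\frac{7\lambda_\theta}r+\frac{\lambda_1}2\Big)+3\sigma\sqrt r+\frac{2(1-r)}{rK}\mathbb E\|G_1\|_F.$$

Our choice of $r$ satisfies $\sigma\sqrt r\le(\lambda_\theta\Delta\sigma^2/K)^{1/4}$ and $1/r-1\le\sqrt{\sigma^2K/(\lambda_\theta\Delta)}$. With the stated $\nu$, the first two terms sum to

$$2\sqrt{\frac\Delta K\Big(\frac{7\lambda_\theta}r+\frac{\lambda_1}2\Big)}\le2\sqrt7\Big(\frac{\lambda_\theta\Delta\sigma^2}K\Big)^{1/4}+\sqrt{\frac{30\lambda_1\Delta}K}.$$

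The result follows from $2\sqrt7+3\le9$ and $\sqrt{30}\le6$. □

## D Proof of Theorem 3.3

We show that regression tracks each gradient row almost as well as any fixed buffer. Throughout, $\mathcal F_0$ includes the initial batch. Assumption 3.2 gives $\|C_t\|_F\le\Gamma/K$ and $\|G_t\|_F\le\Gamma$ for $t\le K$.

### D.1 Regression under bounded variance

**Lemma D.1.** *In Algorithm 2, we can write $M_t-G_t=Y_t-Z_t$ so that, for every row $i$ and every $n\le N$,*

$$[Y]_{\{i\}}\le[R^{(n)}]_{\{i\}}+2\zeta+\frac\Gamma K,\qquad\sum_{t=1}^K\mathbb E\|(Z_t)_{\{i\}}\|_F\le H\Gamma.$$

*Here $R^{(n)}$ is the remainder in Lemma C.3 for the rate $\rho_n$.*

*Proof.* Fix a row and let $g_t$ be its gradient. With $A_0=\tau^2I$, define

$$u_t=A_{t-1}^{-1}\sum_{s<t}X_s^\top y_s,\qquad P_t=X_tA_t^{-1}X_t^\top,\qquad z_t=X_tu_t-g_t.$$

All three are $\mathcal F_{t-1}$-measurable, and $0\preceq P_t\prec I$. The algorithm's row is $X_tA_t^{-1}A_{t-1}u_t=(I-P_t)X_tu_t$. We take $(I-P_t)z_t$ and $P_tg_t$ as the rows of $Y_t$ and $Z_t$.

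**Total leverage.** Sylvester's identity gives $\det(I-P_t)=\det A_{t-1}/\det A_t$. Therefore

$$\sum_t\|P_t\|_2\le-\sum_t\ln\det(I-P_t)=\ln\frac{\det A_K}{\tau^{2N}}\le N\ln\frac{\operatorname{tr}A_K}{N\tau^2}.$$

Each buffer is a deterministic convex combination of stochastic gradients, so its second moment is at most $\Gamma^2+\sigma^2$. Jensen's inequality gives $\mathbb E\sum_t\|P_t\|_2\le H$. Since $\|g_t\|\le\Gamma$, the bound on $Z$ follows.

**Comparison with one buffer.** Let $F_t(u)=\tau^2\|u\|^2+\sum_{s\le t}\|X_su-y_s\|^2$. We have

$$F_{t-1}(u)=\min F_{t-1}+(u-u_t)^\top A_{t-1}(u-u_t).$$

Adding $\|X_tu-y_t\|^2$ and minimizing gives the ridge identity (see Zhdanov & Kalnishkan, 2013)

$$\min F_t-\min F_{t-1}=(X_tu_t-y_t)^\top(I-P_t)(X_tu_t-y_t).$$

Summing and evaluating $F_K$ at the basis vector $e_n$ yields

$$\sum_t(X_tu_t-y_t)^\top(I-P_t)(X_tu_t-y_t)\le\tau^2+\sum_t\|X_te_n-y_t\|^2.$$

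Let $s_t^2=\mathbb E[\|y_t-g_t\|^2\mid\mathcal F_{t-1}]\le\sigma^2$. Given $\mathcal F_{t-1}$, the $t$th term on the left has expectation at least

$$z_t^\top(I-P_t)z_t+s_t^2-\sigma^2\|P_t\|_2.$$

The $t$th term on the right has conditional expectation $\|X_te_n-g_t\|^2+s_t^2$. All summands are nonnegative and the right side is integrable. We may therefore take expectations and cancel $\sum_t\mathbb Es_t^2$. Using $(I-P_t)^2\preceq I-P_t$, we obtain

$$[Y]_{\{i\}}^2\le\frac1K\sum_t\mathbb E\|X_te_n-g_t\|^2+\zeta^2.$$

Finally, $X_te_n-g_t$ is row $i$ of

$$R_{t-1}^{(n)}+(1-\rho_n)^{t-1}(M_0^{(n)}-G_1)-C_t.$$

In the seminorm $[\cdot]_{\{i\}}$, these three sequences are bounded by $[R^{(n)}]_{\{i\}}$, by $\sigma/\sqrt K\le\zeta$, and by $\Gamma/K$, respectively. □

### D.2 Choosing the comparison windows

*Proof of Theorem 3.3(a).* Write $\lambda=\lambda_{1/2}$ and use the weights of Lemma C.4 with $\theta=1/2$, so that $v_j=w_j$. Let $r$ be the projection of $(10\nu\lambda/\sigma)^{2/3}$ onto $[1/K,1]$.

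For group $j$, compare with the largest grid rate $r_j\le\min\{1,rw_j\}$. It exists because $\rho_N\le1/K$. Either $r_j=1$ or $r_j>rw_j/2$, so (8) holds with $b=2$. Since $\nu\lambda\le\nu\lambda_1\le\Gamma/K$,

$$[R]_w\le\sigma\sqrt r+\frac{5\nu\lambda}r\le3.24(\nu\lambda\sigma^2)^{1/3}+\zeta+\frac{5\Gamma}K.$$

Lemma D.1 and $w_j\ge1$ give

$$[Y]_w\le[R]_w+\sqrt p\Big(2\zeta+\frac\Gamma K\Big),\qquad\sum_t\mathbb E\|T(Z_t)\|_*\le\sqrt{p_T}\,pH\Gamma.$$

By Lemma C.2 and (7),

$$\frac{c\,\mathcal G_K}{B\sqrt{p_T}}\le\frac\Delta{\nu K}+\frac\Gamma{2K}+2\sqrt2\,[Y]_w+\frac{2pH\Gamma}K.$$

Substituting the preceding estimates and using $p,H\ge1$ gives (4).

Smoothness gives $\|G_1\|_F^2\le2(L_{\max}+\varepsilon)\Delta$, and Proposition 3.1 gives $\lambda\ge\bar L_{1/2}$. For the stated $\nu$, it follows that $\Gamma=O(K^{1/4})$ and $H=O(\ln^2K)$, uniformly in $q,T,J$. This proves (5). □

*Proof of Theorem 3.3(b).* Every update row has norm at most $\eta B$, so $[C]_{\{i\}}\le\eta B\ell_i$. Let $r$ be the projection of $(\eta B\ell_i/\sigma_i)^{2/3}$ onto $[1/K,1]$, and choose $\rho_n\in(r/2,r]$. Lemma C.3 gives

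$$[R^{(n)}]_{\{i\}}\le\sigma_i\sqrt r+\frac{2\eta B\ell_i}r\le3(\eta B\ell_i\sigma_i^2)^{1/3}+\frac{\sigma_i}{\sqrt K}+2\eta B\ell_i.$$

The nuclear norm is at most the sum of the row norms. Lemmas C.2 and D.1 therefore give

$$\frac cB\,\mathcal G_K\le\frac\Delta{\eta BK}+6(\eta B)^{1/3}Q+O\Big(\frac{\ln K}{\sqrt K}\Big).$$

Substituting $\eta$ proves (6). □

## E Proof of Theorem 3.4

We use Theorem 3 of Arjevani et al. (2023) in the following form.

> There are numerical constants $c_0,c_1>0$ such that, for $L,\Delta,\sigma>0$ and $0<\delta\le c_0\sqrt{L\Delta}$, there is a distribution over finite-dimensional instances with the following properties. Each function $F$ is $L$-smooth and satisfies $F(0)-\inf F\le\Delta$. Its oracle is unbiased with variance at most $\sigma^2$. The $t$th query $x_t$ of every randomized algorithm satisfies $\mathbb E\|\nabla F(x_t)\|>\delta$ whenever $t<c_1L\Delta\sigma^2/\delta^4$.

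*Proof.* First suppose the $\sigma_i$ are prescribed. Put

$$\Delta_i=\frac{(\ell_i\sigma_i^2)^{1/3}}Q\Delta,\qquad\delta_i=\Big(\frac{c_1\ell_i\Delta_i\sigma_i^2}{3K}\Big)^{1/4}.$$

For large $K$, we have $\delta_i\le c_0\sqrt{\ell_i\Delta_i}$ for all $i$. Draw independent hard instances $F_i$ with parameters $(\ell_i,\Delta_i,\sigma_i,\delta_i)$. For large $q$, assign them disjoint column sets $S_i$ of the required sizes, and define

$$f(W)=\sum_iF_i(W_{i,S_i}).$$

The oracle for $f$ calls each component oracle independently. Assumption 3.2 holds with $\varepsilon=0$, the initial gap is at most $\sum_i\Delta_i=\Delta$, and row $i$ has variance at most $\sigma_i^2$. The gradient rows are orthogonal, so $\|\nabla f\|_*=\sum_i\|\nabla F_i\|$.

An algorithm for $f$ gives an algorithm for $F_i$, by simulating the other components with its random seed. Treat its output as query $K+1<3K$. The quoted theorem yields

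$$\mathbb E\|\nabla f(\widehat W)\|_*>\sum_i\delta_i=(c_1/3)^{1/4}(Q^3\Delta/K)^{1/4}.$$

Some fixed instance is at least as hard as this average.

For a total variance budget, choose $\sigma_i^2=\sigma^2\sqrt{\ell_i}/\sum_m\sqrt{\ell_m}$. Then $\sum_i\sigma_i^2=\sigma^2$ and $Q^3=\sigma^2(\sum_i\sqrt{\ell_i})^2=p^2\bar L_{1/2}\sigma^2$. □

## F Proof of Theorem 3.5

A short window is vulnerable to skewed noise, and a long window overlooks gradient oscillations. We establish both effects for the scalar recursion

$$m_t=(1-r_t)m_{t-1}+r_t\widehat g_t,\qquad m_0=0,\qquad x_{t+1}=x_t-\eta_t\operatorname{sign}(m_t).$$

Write $r=r_K=\min_{t\le K}r_t$ and $\omega_{t,s}=r_s\prod_{v=s+1}^t(1-r_v)$, so that $m_t=\sum_{s\le t}\omega_{t,s}\widehat g_s$. The total weight $\Omega_t=\sum_{s\le t}\omega_{t,s}=1-\prod_{s\le t}(1-r_s)$ is positive and nondecreasing.

### F.1 Short windows

**Lemma F.1.** *For $\gamma,L>0$, there are a $C^2$ function $h$ and an unbiased oracle of variance at most $128\gamma^2/r$ such that $|h''|\le L$, $h(0)-\inf h\le\gamma^2/L$, and the recursion from $x_1=0$ has $\mathbb E|h'(x_t)|\ge\gamma/2$ for all $t\le K$.*

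*Proof.* Put $\kappa=2L/\gamma$. Let $h'$ equal $0$ to the left of $-\pi/\kappa$, equal $\gamma(1+\cos\kappa x)/2$ on $[-\pi/\kappa,0]$, and equal $\gamma$ on $[0,\infty)$. Then $|h''|\le L$, and the gap is $\pi\gamma^2/(4L)$.

Let the $z_t$ be independent, equal to $32/r$ with probability $r/32$ and to $0$ otherwise. The oracle $\widehat g_t=h'(x_t)+2\gamma(z_t-1)$ is unbiased and satisfies the variance bound. Since $\widehat g_t\le\gamma(2z_t-1)$, the event $m_t\ge0$ requires $\sum_s\omega_{t,s}z_s\ge\Omega_t/2$.

Let $n=\lceil3/r\rceil\le4/r$. With probability at least $7/8$, all $z_s$ with $t-n<s\le t$ vanish. The earlier weights sum to at most $e^{-3}\Omega_t$. Markov's inequality gives

$$\Pr(m_t\ge0)\le1/8+2e^{-3}\le1/4.$$

If $x_t<0$, the steps with $m_s\ge0$ carry more than half of $\sum_{s<t}\eta_s$. By Markov's inequality again, this has probability at most $1/2$. Otherwise $h'(x_t)=\gamma$. □

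### F.2 Long windows

**Lemma F.2.** *For constant parameters and any $a,L>0$, there are a $C^2$ function $h$ and a random $x_1$ such that $|h''|\le L$,*

$$h(x_1)-\inf h\le72(1+rK)a^2/L,$$

*and the recursion with exact gradients has $\mathbb E|h'(x_t)|\ge a/\pi$ for all $t\le K$. For the Muse schedule, the same holds for large $K$ when $L$ is fixed and $a=\Theta(K^{-1/4})$.*

*Proof.* Put $\kappa=L/(2a)$.

**Large constant steps.** Suppose $\kappa\eta\ge\pi$. Set $\kappa'=2\pi\lfloor\kappa\eta/\pi\rfloor/\eta\in[\kappa,2\kappa]$, $h(x)=-(a/\kappa')\sin\kappa'x$, and $x_1=0$. Then $|h''|\le L$ and the gap is at most $2a^2/L$. Every iterate is a multiple of $\eta$, where $h'=-a$.

**The construction in the remaining cases.** Let $S=\sum_{t\le K}\eta_t$ and $u(x)=\cos(\kappa\max\{x,0\})$. Let $\chi$ equal $1$ on $(-\infty,S]$, equal $(1+\cos(\kappa(x-S)))/2$ on $[S,S+\pi/\kappa]$, and vanish afterwards. For $\beta\in(0,1]$ and $d>0$ chosen below, set

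$$h'=-a(u+2\beta\chi),\qquad x_1\sim\mathrm{Uniform}[-d-2\pi/\kappa,\,-d].$$

Then $h$ is $C^2$ and $|h''|\le2a\kappa=L$. Since $h$ decreases on $(-\infty,0]$, integrating $h'$ to the right of $x_1$ gives

$$h(x_1)-\inf h\le3ad+(7\pi+1)a/\kappa+2a\beta S.\tag{9}$$

Let $\bar x_t=x_1+\sum_{s<t}\eta_s$. It suffices to prove

$$\sum_{s\le t}\omega_{t,s}u(\bar x_s)\ge-\beta\Omega_t\qquad(t\le K).\tag{10}$$

Indeed, $\chi(\bar x_t)=1$ for $t\le K$, so induction then gives $m_t\le-a\beta\Omega_t<0$ and $x_t=\bar x_t$. The phase $\kappa x_t$ is uniform modulo $2\pi$, and hence

$$\mathbb E|h'(x_t)|\ge a\,\mathbb E\max\{\cos\kappa x_t,0\}=a/\pi.$$

Inequality (10) is trivial when $\beta=1$.

**Small constant steps.** Let $\vartheta=\kappa\eta<\pi$, $d=\pi/\kappa$, and $\beta=\min\{1,5\pi r/\vartheta\}$. The progression $(\bar x_s)_{s\ge1}$ begins with between $\pi/\vartheta$ and $4\pi/\vartheta$ negative points, at which $u=1$. Any sum of consecutive later values of $u$ has magnitude at most $1/\sin(\vartheta/2)\le\pi/\vartheta$. Thus $U_t=\sum_{s\le t}u(\bar x_s)$ lies in $[0,5\pi/\vartheta]$. Summation by parts gives

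$$\sum_{s\le t}\omega_{t,s}u(\bar x_s)=rU_t-r\sum_{s<t}\omega_{t,s+1}U_s\ge-\frac{5\pi r}\vartheta\Omega_t.$$

This proves (10). The right side of (9) is at most $(10\pi+1+10\pi rK)a/\kappa\le72(1+rK)a^2/L$.

**The Muse schedule.** Let $t_0=\lceil\sqrt K\rceil$, $d=\sum_{s\le t_0}\eta_s=O(K^{1/8})$, and $\beta=\min\{1,3r/(\kappa\eta_K)\}$. Terms with $\bar x_s<0$ are nonnegative, so (10) holds if there are no others. Any other indices form an interval ending at $t$ and starting after $t_0$. On this interval,

$$u(\bar x_s)\ge\frac{\sin\kappa\bar x_{s+1}-\sin\kappa\bar x_s}{\kappa\eta_s}-\frac{\kappa\eta_{t_0}}2.$$

The ratios $\omega_{t,s}/\eta_s$ are nondecreasing in $s$ and at most $r/\eta_K$. Summation by parts therefore bounds the left side of (10) below by

$$-\frac{2r}{\kappa\eta_K}-\frac{\kappa\eta_{t_0}}2.$$

Now $r/(\kappa\eta_K)=\Theta(1)$, $\kappa\eta_{t_0}=O(K^{-1/8})$, and $\Omega_t\ge\Omega_{t_0}\to1$. Hence (10) holds for large $K$.

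Finally, $S\le4K\eta_K$ gives $2a\beta S\le48rKa^2/L$. The other terms of (9) are $o(1)$, while $rKa^2/L=\Theta(1)$. The gap bound follows for large $K$. □

### F.3 Embedding along a matching

*Proof of Theorem 3.5.* Choose a matching $\mathcal M$ with $\sum_{e\in\mathcal M}L_{j(e)}=p_T\Lambda_1$. We use objectives $f(W)=\sum_{e\in\mathcal M}h_e(W_e)$ with $|h_e''|\le L_{j(e)}$, and noise supported on $\mathcal M$. They satisfy Assumption 3.2 with $\varepsilon=0$. On matrices supported on a matching, the polar map is the entrywise sign and the nuclear norm is the sum of absolute values. Each matched entry therefore follows the scalar recursion.

Put $\delta=(\Lambda_1\Delta\sigma^2/K)^{1/4}$ and $r_*=\delta^2/\sigma^2$. For both schedules we may assume $K\ge L_{\max}\sigma^2/(\Delta L_{\min}^2)$. Since $L_{\min}\le\Lambda_1\le L_{\max}$, this gives $\delta^2\le\Delta L_{\min}$ and $r_*K\ge1$.

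If $r\ge r_*$, apply Lemma F.1 to every matched entry with $L=L_{\min}$ and $\gamma=\delta/\sqrt{128p_T}$. The total variance is at most $\delta^2/r\le\sigma^2$, and the total gap is at most $p_T\gamma^2/L_{\min}\le\Delta$. For every $t\le K$,

$$\mathbb E\|T(G_t)\|_*\ge p_T\gamma/2\ge\sqrt{p_T}\,\delta/23.$$

If $r<r_*$, apply Lemma F.2 to entry $e$ with $L=L_{j(e)}$ and $a_e=L_{j(e)}\delta/(12\Lambda_1\sqrt{p_T})=\Theta(K^{-1/4})$. Since $1+rK\le2r_*K$, the total gap is at most $r_*K\delta^2/\Lambda_1=\Delta$. For every $t\le K$,

$$\mathbb E\|T(G_t)\|_*\ge\sum_ea_e/\pi=\sqrt{p_T}\,\delta/(12\pi).$$

Both bounds exceed $\sqrt{p_T}\,\delta/40$.

For nSGDM in the native norm, place identical scalar instances on $m$ diagonal entries, with a common initial point and common noise. These entries remain equal and follow the scalar recursion with steps $\eta_t/\sqrt m$. The native nuclear norm is again the sum of absolute values. Repeat the argument with $p$ and $L'\in[L_{\min},L_{\max}]$ in place of $p_T$ and $\Lambda_1$. When $r\ge r_*$, take $m=p$. When $r<r_*$, let $m$ attain the maximum defining $L'$, and give each of the $m$ sharpest rows an instance with $L=\ell_{(m)}$. These curvatures sum to $pL'$, so both calculations are unchanged. □
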